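# Nearly linear Leaky ReLUs take overparameterized networks out of the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Leaky ReLU parameter $\alpha$ can change what an overparameterized network learns, and not only how fast it trains. We keep He initialization, the squared loss and plain gradient descent with the usual small learning rate. At every fixed depth, we show that a network of width $m$ trains in the kernel regime exactly when $m(1-\alpha)^2/(1+\alpha^2)\to\infty$. In that regime, which includes ReLU and the absolute value, learning one ReLU neuron in dimension $p$ to error $p^{-3}$ takes $e^{\Omega(p)}$ samples. In contrast, if $1-\alpha$ is a small multiple of $m^{-1/2}$, a network with one hidden layer learns the neuron to error $\epsilon$ from $p^2(\epsilon^{-1}\ln p)^{O(1)}$ samples, however wide it is. The slopes that train most slowly can therefore need exponentially fewer samples.

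## 1 INTRODUCTION

Guo, Li and Lerman (2024) studied how to choose the Leaky ReLU parameter $\alpha<1$ in an overparameterized neural network (NN). Their bound on the training speed is proportional to $(1-\alpha)^2/(1+\alpha^2)$, so it favors the absolute value, $\alpha=-1$. Their early-stopping generalization bound favors it as well. The reciprocal of this factor also appears in their lower bound on the width, so at any given width their theory leaves out a small interval of slopes next to $1$. This paper asks what happens in that interval. We find that the exclusion marks a real transition, beyond which the network learns features.

Two lines of work give the background. The first concerns the kernel regime, in which a wide NN stays near its initialization and behaves like its neural tangent kernel (Jacot et al., 2018; Allen-Zhu et al., 2019; Zou and Gu, 2019). Within this regime, Terjék and González-Sánchez (2025a,b) showed that the absolute value also improves the conditioning and concentration of the kernel. The regime has a known cost: fixed features cannot efficiently learn even one ReLU neuron (Yehudai and Shamir, 2019; Kamath et al., 2020).

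The second line seeks ways out of the kernel regime. Known ways include shrinking the output scale (Mei et al., 2018; Chizat et al., 2019; Yang and Hu, 2021), adding a regularizer (Wei et al., 2019) and taking a very large step (Ba et al., 2022). Nearly linear Leaky ReLUs have been used for another purpose, namely signal propagation at large depth (Zhang et al., 2022). In particular, Li et al. (2022) use slopes $1+O(m^{-1/2})$ to study the initialization when the depth is proportional to the width.

The closest earlier observation is due to Kumar et al. (2024). For a two-layer model with activation $t+\varepsilon t^2/2$, they found that a small $\varepsilon$ forces feature learning and lowers the test error. Our mechanism is of the same kind. We know of no earlier proof that the slope alone lets an arbitrarily wide He-initialized network outperform every kernel method.

We contribute the following results.

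1. For every depth, we locate the exact scale of $1-\alpha$ at which the kernel regime ends.
2. Above this scale, we prove an exponential sample lower bound for one neuron. It covers all slopes and all stopping times.
3. Below this scale, we prove a polynomial sample upper bound for one hidden layer. It holds at finite width for unmodified gradient descent (GD) on a fixed sample.

Section 2 gives the model, §3 the theorems, §4 the ideas of the proofs and §5 the limitations. The appendix contains complete proofs.

## 2 PROBLEM SETUP

We use the model of Guo et al. (2024) with one output. For a unit vector $x\in\mathbb R^p$, let
$$h_0=Ax,\qquad h_l=\tilde\sigma_\alpha(W_lh_{l-1})\quad(1\le l\le L),\qquad \mathcal N(x;W)=B\cdot h_L .$$
For $\alpha<1$ the rescaled Leaky ReLU is
$$\tilde\sigma_\alpha(t)=\frac{\max(t,\alpha t)}{\sqrt{1+\alpha^2}}=\frac{ct+s|t|}{\sqrt2},\qquad c=\frac{1+\alpha}{\sqrt{2(1+\alpha^2)}},\quad s=\frac{1-\alpha}{\sqrt{2(1+\alpha^2)}} .$$
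Note that $c^2+s^2=1$. The central parameter of this paper is
$$\gamma:=s\sqrt m .$$

The entries of $A\in\mathbb R^{m\times p}$, $W_l^{(0)}\in\mathbb R^{m\times m}$ and $B\in\mathbb R^m$ are independent centered Gaussians with variances $1/m$, $2/m$ and $1$, respectively. Only $W$ is trained, by
$$W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)}),\qquad \mathcal L(W)=\sum_{i=1}^n(y_i-\mathcal N(x_i;W))^2,\qquad \eta=\frac{\eta_0}{nm}.$$
This learning rate has the same order in $n$ and $m$ as theirs. Derivatives use the convention $\operatorname{sgn}(0)=1$. We write $\|W\|_2=\max_l\|W_l\|_2$, and $L^2$ always refers to the uniform distribution on the sphere.

**Assumption 2.1.** $x_i\ne\pm x_j$ for $i\neq j$.

Antipodal inputs must be excluded because the network is an even function when $\alpha=-1$.

In the *single neuron problem*, the inputs are independent and uniform on the sphere, and $y_i=F_u(x_i)$, where
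$$F_u(x)=\sqrt p\,\big(|u\cdot x|+\xi\,u\cdot x\big),\qquad |u|=1,\quad|\xi|\le1 .$$
The choice $\xi=1$ gives a ReLU neuron. The generalization error is $R(W)=\|F_u-\mathcal N(\cdot;W)\|_{L^2}^2$.

Finally, let $\mathcal S$ be the span of the linear functions, the initial function $\mathcal N(\cdot;W^{(0)})$, and the $n$ tangent kernel sections $\langle\nabla\mathcal N(\cdot;W^{(0)}),\nabla\mathcal N(x_i;W^{(0)})\rangle$. This space does not depend on the labels.

## 3 MAIN RESULTS

The first theorem locates the end of the kernel regime.

**Theorem 3.1.** For every $L$ there is $\eta_L>0$ with the following property. Fix $0<\eta_0\le\eta_L$ and a dataset satisfying Assumption 2.1. Let $m\to\infty$ with arbitrary slopes $\alpha=\alpha_m<1$.

(a) If $\gamma\to\infty$, there are constants $c_0,C_0>0$ such that, with probability tending to one, for all $t$,
$$\mathcal L(W^{(t)})\le(1-c_0s^2)^t\mathcal L(W^{(0)}),\qquad \|W^{(t)}-W^{(0)}\|_F\le \frac{C_0}{\gamma}\sqrt{\mathcal L(W^{(0)})}.$$
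Moreover, $\sup_t\operatorname{dist}_{L^2}(\mathcal N(\cdot;W^{(t)}),\mathcal S)\to0$ in probability.

(b) If $\gamma$ stays bounded and the labels are not a linear function of the inputs, there is $c_0>0$ such that, with probability tending to one, $\mathcal L(W)\ge c_0$ whenever $\|W-W^{(0)}\|_2\le c_0$.

For fixed data and depth, the width condition of Guo et al. (2024) reads $\gamma^2\gtrsim\ln^4m$. Part (a) replaces it by $\gamma\to\infty$. Part (b) shows that this weaker condition is necessary for fitting the data with a vanishing change of the weights.

The next two theorems describe generalization on the two sides of the threshold.

**Theorem 3.2.** Consider the single neuron problem with fixed $L,p,n$ and $\eta_0\le\eta_L$. Let $k\in[2,p]$ be even, with $n+1\le\frac12(p/k)^k$. If $\gamma\to\infty$, and in particular for every fixed $\alpha<1$, then
$$\liminf_{m\to\infty}\ \mathbb E\min\Big\{1,\inf_tR(W^{(t)})\Big\}\ge c_*k^{-5/2},$$
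where $c_*>0$ is an absolute constant.

**Theorem 3.3.** There is an absolute constant $C$ with the following property. Consider the single neuron problem with $L=1$, $p\ge C$ and $0<\eta_0\le1$. Let $0<\epsilon<1/2$ and $K=\epsilon^{-1}\ln p$. Suppose that
$$n\ge p^2K^C,\qquad m\ge p^2K^C,\qquad 0<\gamma\le\frac1{pK^{C}} .$$
Then, with probability at least $1-\epsilon$,
$$R(W^{(T)})\le\epsilon\qquad\text{for}\qquad T=\Big\lceil\frac{2p\ln K}{\eta_0s^2}\Big\rceil .$$

Theorem 3.3 puts no upper limit on the width, and its sample size does not depend on the width. With $\eta_0=1$, the smallest allowed $m$ and the largest allowed $\gamma$, the running time is polynomial in $p$ and $1/\epsilon$. The proof also identifies the learned features. Apart from a negligible set, neurons with $B_k>0$ align with $\pm u$, and neurons with $B_k<0$ play no part in the nonlinear output.

**Corollary 3.4.** Let $L=1$, fix $\eta_0\le\min(1,\eta_1)$, take $p$ large and let $m\to\infty$. Measure the error by $\mathbb E\min\{1,R\}$.

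1. With $n=p^3$ samples, every fixed slope has error $\Omega(1)$, while a slope with $1-\alpha=\Theta(m^{-1/2})$ has error $p^{-\Omega(1)}$.
2. To reach error $p^{-3}$, every fixed slope needs $e^{\Omega(p)}$ samples, while a slope with $1-\alpha=\Theta(m^{-1/2})$ needs $p^{O(1)}$.

Here the constants in $\Theta$ depend on $p$.

*Proof.* For the first claim, take $k=4$ and let $\epsilon$ be a small negative power of $p$. For the second, take $k=2\lfloor p/6\rfloor$ and $\epsilon=p^{-3}/2$. ∎

The two networks compared in the corollary have the same architecture, initial weights, data and learning rate. The proof of Theorem 3.2 uses only the dimension of $\mathcal S$. Its lower bound, averaged over $u$, therefore applies to every kernel method whose kernel is chosen without the labels.

Related upper bounds are known in other models. Xu and Du (2023) train an overparameterized sum of ReLUs on the population loss of one neuron. Mahankali et al. (2023) obtain a polynomial advantage over kernels for projected gradient flow on a mean-field network with a quartic activation. Kovačević et al. (2026) need only $O(p)$ samples, for a one-neuron student with a truncated quadratic activation. None of these results concerns the standard scaling at unbounded width.

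## 4 IDEAS OF PROOFS

### 4.1 Proof Sketch

The network splits as $\mathcal N=\bar{\mathcal N}+\gamma\mathcal M$. Here $\bar{\mathcal N}$ is a linear network whose gradient has size $\sqrt m$, and $\mathcal M$ has a gradient of size one. Thus $\gamma$ plays the role of the output scale of Chizat et al. (2019), but only for the nonlinear part.

Put $V=W/\sqrt2$ and $J(x;V)=m^{-1/2}\nabla_V\mathcal N(x)$. For $r\in\mathbb R^n$, write $J(V)r=\sum_ir_iJ(x_i;V)$. Theorem 3.1(a) rests on the following lemma.

**Lemma 4.1 (Relative stability).** Fix $L$ and data satisfying Assumption 2.1. Let $m\to\infty$ and $\omega\to0$, with arbitrary $\alpha_m<1$. There is $c_1>0$ such that, with probability tending to one, for all $r$ and all $V$ with $\|V-V^{(0)}\|_2\le\omega$,
$$\|J(V^{(0)})r\|_F\ge c_1s|r|,\qquad \|(J(V)-J(V^{(0)}))r\|_F\le o(1)\,\|J(V^{(0)})r\|_F .$$

When $\gamma$ is small, the linear part is fitted almost at once. Afterwards it acts as a constraint on a slow mean-field motion of absolute value neurons. With $z=\sqrt p\,x$, this motion is driven by the convex function
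$$\psi(v)=\mathbb E\,|u\cdot z||v\cdot z|,\qquad \nabla\psi(v):=\mathbb E\big[|u\cdot z|\operatorname{sgn}(v\cdot z)\,z\big].$$
Let $\phi(v)\in[0,\pi/2]$ be the angle between $v$ and the hyperplane $u^\perp$.

**Lemma 4.2 (One-sided smoothness).** For all $v$ and all $w\ne0$,
$$0\le(\nabla\psi(v)-\nabla\psi(w))\cdot(v-w)\le\Big(\frac4\pi+2\sin\phi(w)\Big)\frac{|v-w|^2}{|w|}.$$
Also, $|\nabla\psi(w)-u|\le2\angle(w,u)^2$, and the same holds with $-u$ in place of $u$.

The slow motion has two phases. In the first, the neurons are small and turn toward $\pm u$. Lemma 4.2 shows that this phase amplifies relative errors by only about $\sqrt p$. The sampling error is about $\sqrt{p/n}$, which explains the sample size $p^2$. In the second phase, the aligned neurons grow until they fit the target.

### 4.2 Discussion of Innovation

Several tools are borrowed. We count sign changes as in Allen-Zhu et al. (2019), bound the path length as in Zou and Gu (2019), and use Hadamard powers as in Oymak and Soltanolkotabi (2020). The dimension argument follows Kamath et al. (2020). The picture of alignment followed by growth comes from work on small initialization (Maennel et al., 2018; Boursier et al., 2022). Comparison with independent reference neurons is standard in mean-field theory.

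Three steps are specific to our problem. First, the tangent kernel has condition number of order $s^{-2}$, so we need the relative bound of Lemma 4.1 in place of an absolute one. Second, we eliminate the fast linear part exactly, at the price of a force that couples all neurons. Third, neurons with negative output weights run into the origin, where even the population gradient is discontinuous. Lemma 4.2 controls them in the first phase, and the inequality $1/2<2/\pi$ controls them in the second.

## 5 DISCUSSION

The Leaky ReLU parameter decides whether a wide network is a kernel method. Every fixed slope makes it one, and slopes within order $m^{-1/2}$ of $1$ do not.

The price of feature learning is a number of steps proportional to $m$. At this learning rate the price is unavoidable for any stable run. Indeed, if each step lowers the loss by at least $\|W^{(t+1)}-W^{(t)}\|_F^2/(2\eta)$, then Cauchy–Schwarz gives $\|W^{(T)}-W^{(0)}\|_F^2\le2\eta T\mathcal L(W^{(0)})$.

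The results have four limitations. First, Theorem 3.3 covers one hidden layer and one target neuron. For deeper networks we prove that the kernel regime ends at the same threshold, but not that they then learn. Second, the threshold is sharp in $m$ but not in $p$, and Theorems 3.1 and 3.2 are asymptotic in the width. Third, we do not claim that the sample size $p^2$ is optimal. Fourth, we report no experiments.

# Appendix

Appendix A proves Lemma 4.1 and Theorems 3.1 and 3.2. Appendix B proves Lemma 4.2 and Theorem 3.3.

## A Proofs for the Kernel Regime

### A.1 Notation

In §A.1–A.3, constants may depend on $L$, $\eta_0$ and the data. The constant $C_L$ depends only on $L$.

In terms of $V$, the activation is $ct+s|t|=t+s\chi(t)$, where $\chi(t)=|t|-(1-c)t/s$. Since $\alpha<1$ gives $c>-1/\sqrt2$, we have $|\chi'|\le4$. Let $E_l=\operatorname{diag}\chi'(V_lh_{l-1})$. Backpropagation reads
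$$d_L=B/\sqrt m,\qquad b_l=(I+sE_l)d_l,\qquad d_{l-1}=V_l^\top b_l,\qquad J(x;V)=(b_lh_{l-1}^\top)_{l\le L}.$$
Bars denote the same objects for the identity activation. Write $h_l=\bar h_l+sh_l'$ and $b_l=\bar b_l+sb_l'$. Then $h_0'=0$, $b_L'=E_Ld_L$, and
$$h_l'=V_lh_{l-1}'+\chi(V_lh_{l-1}),\qquad b_l'=V_{l+1}^\top b_{l+1}'+E_ld_l .\tag{1}$$
With $\mathcal M=d_L\cdot h_L'$ and $Q=\nabla_V\mathcal M$, we obtain
$$\mathcal N=\bar{\mathcal N}+\gamma\mathcal M,\qquad J=\bar J+sQ,\qquad Q_l=b_l'h_{l-1}^\top+\bar b_l(h_{l-1}')^\top .\tag{2}$$
Both $\bar{\mathcal N}$ and $\bar J$ are linear in $x$.

These gradients may be integrated along segments in $V$. Indeed, preactivations are piecewise polynomial along a segment, and one that vanishes on an interval has zero derivative there.

The event $\mathcal E=\{\|A\|_2\le2,\ \|V^{(0)}\|_2\le3,\ |B|\le2\sqrt m\}$ has probability tending to one. On $\mathcal E$, for $\|V-V^{(0)}\|_2\le1$, the vectors $h_l,h_l',\bar h_l,b_l,b_l',\bar b_l,d_l$ have norm at most $C_L$. Moreover, $h_l,h_l',\bar h_l,\bar b_l,\bar J$ and $\mathcal M$ are $C_L$-Lipschitz in $V$ for the norm $\|\cdot\|_2$.

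### A.2 Proof of Lemma 4.1

**Perturbation.** Let
$$\Delta(x)=\sup_{\|V-V^{(0)}\|_2\le\omega}\|Q(x;V)-Q(x;V^{(0)})\|_F .$$
Fix $x$, and let $I_l$ be the set of neurons in layer $l$ whose preactivation changes sign. The preactivation vector moves by $O(\omega)$, so only $O(m\omega^{2/3})$ of its coordinates move by more than $\omega^{2/3}/\sqrt m$. Its initial coordinates are conditionally Gaussian with variance $(1+o_P(1))/m$, so only $O_P(m\omega^{2/3})$ of them are that close to zero. Hence $|I_l|=O_P(m\omega^{2/3})$, uniformly in $V$.

The forward pass does not involve $B$. Given $A$ and $V^{(0)}$ with $\|V^{(0)}\|_2\le3$, each coordinate of $d_l^{(0)}$ is therefore a centered Gaussian of variance $O(1/m)$. Thus $\|d_l^{(0)}\|_4^4=O_P(1/m)$, and Cauchy–Schwarz gives $|d_l^{(0)}1_{I_l}|=O_P(\omega^{1/6})$. Now
$$|E_ld_l-E_l^{(0)}d_l^{(0)}|\le4|d_l-d_l^{(0)}|+2|d_l^{(0)}1_{I_l}| .$$
Backward induction on $l$, with (1) and (2), gives $\Delta(x)=o_P(1)$. The variable $\Delta(x)1_{\mathcal E}$ is bounded, and its law does not depend on $x$. Fubini's theorem then yields
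$$\max_i\Delta(x_i)+\|\Delta\|_{L^2}=o_P(1).\tag{3}$$

**Initialization.** By the law of large numbers, $h_l(x_i)\cdot h_l(x_j)=\rho^{(l)}_{ij}+o_P(1)$, where
$$\rho_{ij}^{(0)}=x_i\cdot x_j,\qquad\rho^{(l)}_{ij}=c^2\rho^{(l-1)}_{ij}+s^2\,\mathbb E|Z||Z'| .$$
Here $Z,Z'$ are standard Gaussians with correlation $\rho_{ij}^{(l-1)}$. This recursion preserves $(-1,1)$ and is continuous in $s\in[0,1]$. So $\rho:=\rho^{(L-1)}$ satisfies $|\rho_{ij}|\le\rho_*<1$ for $i\ne j$, uniformly in $\alpha$.

Multiply the last block of $J(x_i;V^{(0)})$ on the left by the projection $\Pi$ onto $B^\perp$. This removes the term $cB$ and leaves
$$s\,(\Pi a_i)\,h_{L-1}(x_i)^\top,\qquad a_i=m^{-1/2}B\circ\operatorname{sgn}(V_Lh_{L-1}(x_i)).$$
We have $a_i\cdot a_j=\frac2\pi\arcsin\rho_{ij}+o_P(1)$ and $a_i\cdot B/|B|=o_P(1)$. The Gram matrix of the projected blocks is therefore $s^2\big(\frac2\pi\rho_{ij}\arcsin\rho_{ij}+o_P(1)\big)_{ij}$.

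The main term is a combination of the Hadamard powers $\rho^{\circ2j}$, $j\ge1$, with positive coefficients. Each power is positive semidefinite, and it dominates $I/2$ once $n\rho_*^{2j}\le1/2$. This proves $\|J(V^{(0)})r\|_F\ge c_1s|r|$.

**Conclusion.** Put $Xr=\sum_ir_ix_i$. The last block of $\bar J(V^{(0)})r$ is $d_L(V_{L-1}\cdots V_1AXr)^\top$. Since $p$ is fixed, with probability tending to one its norm is at least $|Xr|/2$ for all $r$. Thus $\|J(V^{(0)})r\|_F\ge|Xr|/2-O(s|r|)$. Together with the previous bound, this gives
$$|Xr|+s|r|=O\big(\|J(V^{(0)})r\|_F\big).$$
Since $\bar J$ is linear in $x$, (2) and (3) give $\|(J(V)-J(V^{(0)}))r\|_F\le O(\omega)|Xr|+o_P(1)\,s|r|$. ∎

### A.3 Proof of Theorem 3.1

(a) Apply Lemma 4.1 with $\omega=\gamma^{-1/2}$. Let $r_i=\mathcal N(x_i;W^{(t)})-y_i$, $\mathcal L_t=|r|^2$ and $J_t=J(V^{(t)})$. The GD step is $V^{(t+1)}-V^{(t)}=-\eta\sqrt m\,J_tr$.

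Suppose this step lies in the $\omega$-ball, and let $\hat J$ be the average of $J$ along it. Then
$$\mathcal L_{t+1}=\mathcal L_t-2\eta m\langle\hat Jr,J_tr\rangle+\eta^2m^2|\hat J^*J_tr|^2 .$$
Lemma 4.1 gives $\langle\hat Jr,J_tr\rangle\ge\frac34\|J_tr\|_F^2$, and $\|\hat J\|^2\le C_Ln$. For $\eta_0\le\eta_L:=1/(2C_L)$, it follows that
$$\mathcal L_{t+1}\le\mathcal L_t-\eta m\|J_tr\|_F^2 .$$
Since $\|J_tr\|_F\ge c_1s|r|/2$, we obtain the claimed linear rate, and also
$$\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\tfrac14c_1\gamma\,\|V^{(t+1)}-V^{(t)}\|_F .$$
The path length is thus at most $4\sqrt{\mathcal L_0}/(c_1\gamma)$. Now $\mathcal L_0=O_P(1)$, and the next step has length $O(\sqrt{\mathcal L_0/m})$. Both lengths are $o_P(\omega)$, so by induction the path never leaves the ball.

By Lemma 4.1, each step lies in the range of $J(V^{(0)})$ up to a relative error $o(1)$. Hence $V^{(t)}-V^{(0)}=J(V^{(0)})a_t+o_P(1/\gamma)$ for some $a_t\in\mathbb R^n$, uniformly in $t$. By (3),
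$$\gamma\mathcal M(\cdot;V^{(t)})-\gamma\mathcal M(\cdot;V^{(0)})=\gamma\big\langle Q(\cdot;V^{(0)}),J(V^{(0)})a_t\big\rangle+o_P(1)$$
in $L^2$, uniformly in $t$. The inner product belongs to $\mathcal S$, because $sQ=J-\bar J$ and $\bar J$ is linear in $x$. The last claim now follows from (2).

(b) At initialization $h_L'$ is independent of $B$, so $\mathcal M(x_i;V^{(0)})=O_P(m^{-1/2})$. Let $\omega\le1$ and $\|V-V^{(0)}\|_2\le\omega$. By (2), the outputs are within $\gamma(C_L\omega+o_P(1))$ of those of a linear function. The label vector has a fixed positive distance from all linear fits, so a small constant $\omega$ proves the claim. ∎

### A.4 Proof of Theorem 3.2

By rotation invariance, the expectation does not depend on $u$. We may therefore take $u$ uniform on the sphere, and then it is independent of $\mathcal S$. Assumption 2.1 holds almost surely, and $\operatorname{dist}(F_u,\mathcal S)\le1$. By Theorem 3.1(a) and bounded convergence, it suffices to bound $\mathbb E\operatorname{dist}(F_u,\mathcal S)^2$ from below.

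Let $\Pi_k$ project onto the spherical harmonics of degree $k$. This space has dimension
$$N_k=\frac{(2k+p-2)(k+p-3)!}{k!\,(p-2)!}\ge\binom{p+k-2}{k}\ge(p/k)^k .$$
By the Funk–Hecke formula, $\Pi_kF_u$ has isotropic covariance in this space, and its squared norm is $\mu_k=p\lambda_k^2N_k$. Here $\lambda_k$ are the eigenvalues of the kernel $|u\cdot x|$. They satisfy $\lambda_0=\mathbb E|u\cdot x|$ and $\lambda_{j+2}=-\lambda_j(j-1)/(j+p+1)$ for even $j\ge0$ (Groemer, 1996, §3.4).

Since $\Pi_k$ annihilates linear functions, $\dim\Pi_k\mathcal S\le n+1$. Therefore
$$\mathbb E_u\operatorname{dist}(F_u,\mathcal S)^2\ge\mu_k\Big(1-\frac{n+1}{N_k}\Big)\ge\frac{\mu_k}2 .$$
We have $p\lambda_0^2\ge2/\pi$, so $\mu_2=p\lambda_0^2\frac{(p+2)(p-1)}{2(p+1)^2}=\Omega(1)$. For even $j\ge2$,
$$\frac{\mu_{j+2}}{\mu_j}\ge\frac{(j-1)^2}{(j+1)(j+2)}\Big(1+\frac3p\Big)^{-2}.$$
The first factor is $1-5/j+O(j^{-2})$, so its product over even $j<k$ is $\Omega(k^{-5/2})$. The product of the second factors is at least $e^{-3}$, because $k\le p$. ∎

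## B Proofs for Nearly Linear Slopes

All $O(\cdot)$ constants in this appendix are absolute.

### B.1 Proof of Lemma 4.2

Every integrand here is homogeneous of degree two in $z$, so we may take $z$ to be a standard Gaussian. The usual formula for $\mathbb E|Z||Z'|$ gives
$$\psi(v)=\tfrac2\pi|v|(\cos\phi+\phi\sin\phi)\ge\tfrac2\pi|v|,\qquad\phi=\phi(v).\tag{4}$$
Also $|\nabla\psi|\le1$, $\nabla\psi(0)=0$ and $v\cdot\nabla\psi(v)=\psi(v)$.

By scaling, assume $|w|=1$. The expression to be bounded is
$$M(u)=\mathbb E\big[|u\cdot z|\,(\operatorname{sgn}(v\cdot z)-\operatorname{sgn}(w\cdot z))\,(v-w)\cdot z\big].$$
The factor multiplying $|u\cdot z|$ is nonnegative, so $M$ is a seminorm in $u$. Where the signs differ, $|w\cdot z|\le|(v-w)\cdot z|$. Hence $M(w)\le2|v-w|^2$. Since $|u\cdot w|=\sin\phi(w)$, it remains to show that $M(u)\le\frac4\pi|v-w|^2$ for a unit vector $u\perp w$.

If $v=0$, then $M(u)=2/\pi$. Otherwise let $\ell=|v|$ and $y=\cos\phi(v)$. Write the projection of $v$ on $u^\perp$ as $\ell ye$ with $|e|=1$, and put $t=e\cdot w$. By (4), $\nabla\psi(w)=\frac2\pi w$, and the projection of $\nabla\psi(v)$ on $u^\perp$ is $\frac2\pi y^2e$. Using $\phi\sin\phi\le2(1-\cos\phi)$, we get
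$$\tfrac\pi2M(u)\le\ell(2-y)+1-t(y^2+\ell y).$$
Consequently,
$$2|v-w|^2-\tfrac\pi2M(u)\ge2\ell^2+1-\ell(2-y)+t(y^2-3\ell y).$$
The right side is affine in $t\in[-1,1]$. At $t=1$ it equals $(\ell-1)^2+(\ell-y)^2$. At $t=-1$ it equals $2\ell^2-2\ell+4\ell y+1-y^2$, which is concave in $y$ and nonnegative at $y=0$ and $y=1$. This proves the first claim.

For the second claim, let $\vartheta=\angle(w,u)$. We have
$$\nabla\psi(w)-u=\mathbb E\big[|u\cdot z|(\operatorname{sgn}(w\cdot z)-\operatorname{sgn}(u\cdot z))z\big].$$
Only the projection $z'$ of $z$ on a plane containing $u$ and $w$ contributes. The signs differ on a double wedge of probability $\vartheta/\pi$, and there $|u\cdot z|\le\vartheta|z'|$. Since $\mathbb E|z'|^2=2$, the norm is at most $4\vartheta^2/\pi$. ∎

### B.2 Notation and Initialization

Let $W_k$ be the $k$th row of the only trained matrix. Set
$$v_k=\frac{sm}{\sqrt{2p}}A^\top W_k,\qquad\Sigma=A^\top A,\qquad\kappa=\frac cs,\qquad h=\frac{\eta_0s^2}p .$$
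Here $1/(2s)\le\kappa\le1/s$, since $s$ is small. Write $\langle\cdot\rangle$ for the average over $k\le m$, put $\|v\|^2=\langle|v_k|^2\rangle$, and let $\hat{\mathbb E}$ be the sample average. Direct substitution gives
$$\mathcal N=\theta\cdot z+g(z),\qquad\theta=\kappa\langle B_kv_k\rangle,\qquad g(z)=\langle B_k|v_k\cdot z|\rangle,$$
and GD becomes
$$v_k^{t+1}=v_k^t+hB_k\Sigma(\kappa q+G_k),\tag{5}$$
where
$$q=\hat{\mathbb E}[(F_u-\mathcal N)z],\qquad G_k=\hat{\mathbb E}[(F_u-\mathcal N)\operatorname{sgn}(v_k\cdot z)z].$$
Given $A$, the $v_k^0$ are independent $N(0,\gamma^2\Sigma/p)$ vectors, independent of $B$. Put
$$u_k=\operatorname{sgn}(u\cdot v_k^0)\,u,\qquad B_k^\pm=\max(\pm B_k,0),\qquad\beta_\pm=\langle(B_k^\pm)^2\rangle,\qquad\beta=\beta_++\beta_- .$$

We choose large absolute constants $C_1$, then $C_2$, then $C$. The $O(\cdot)$ constants do not depend on them. Define
$$\zeta=K^{-C_1},\quad\nu=\frac{K^{-C_2}}{\sqrt p},\quad\tau_0=\frac{\gamma}{K^2},\quad\tau_1=\frac{\gamma\sqrt p}{\zeta^{10}},\quad\tau_2=hT .$$
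The hypotheses of the theorem make $K$ large, and they give
$$\sqrt{p\ln n/n}+m^{-1/4}\le\nu/K,\qquad\tau_1\le\nu,\qquad Ks\le\gamma\nu .$$

Standard Gaussian moment bounds and Markov's inequality show that, with probability $1-O(1/K)$,
$$\|\Sigma-I\|_2\le\nu,\quad|\beta_\pm-\tfrac12|\le\nu,\quad|\langle(B_k^+)^2u_k\rangle|\le\nu,\quad\|v^0\|\le2\gamma,\quad|\theta^0|\le K.\tag{6}$$
For the last bound, note that $\theta^0\sim N(0,c^2\beta\Sigma/p)$ given $A$ and $B$.

With probability $1-O(1/K)$ we also have
$$\sup\big|(\hat{\mathbb E}-\mathbb E)\big[f(a\cdot z)\operatorname{sgn}(v\cdot z)\,a'\cdot z\big]\big|\le\nu,\tag{7}$$
where the supremum is over unit vectors $a,a'$, all $v\in\mathbb R^p$, and $f(t)\in\{t,|t|\}$.

To prove (7), replace $a,a'$ by points of a $1/n$-net of size $(3n)^p$, at a cost $O(p/n)$. The vector $v$ induces at most $(n+1)^p$ sign patterns on the sample. Let $Z$ be the matrix with rows $z_i$. Symmetrization and Massart's finite class lemma bound the expected supremum by
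$$O(p/n)+O\big(\sqrt{p\ln n}/n\big)\,\mathbb E\|Z\|_{2\to4}^2 .$$
For a standard Gaussian $n\times p$ matrix, Chevet's inequality and Gaussian concentration give $\mathbb E\|\cdot\|_{2\to4}^2=O(\sqrt n+p)$ (Vershynin, 2018, §8.7). Up to a bounded factor, $Z$ is the conditional mean of that matrix given its row directions. Jensen's inequality gives the same bound for $Z$. Since $n\ge p^2$, the expected supremum is $O(\sqrt{p\ln n/n})=O(\nu/K)$, and Markov's inequality proves (7).

### B.3 Eliminating the Linear Part

Let $t_*$ be the first step at which $\langle|B_k||v_k|\rangle>2$. Until the end of §B.5 we consider only steps $t<t_*$.

Put $\tilde\theta=\theta-\xi u$. Then $F_u-\mathcal N=|u\cdot z|-g-\tilde\theta\cdot z$, and the first two terms are even in $z$. By (7), using $v=0$ for $q$,
$$q=-\tilde\theta+O\big(\nu(1+|\tilde\theta|)\big),\qquad G_k=\nabla\psi(v_k)-\mathbb E[g\operatorname{sgn}(v_k\cdot z)z]+O(|\tilde\theta|+\nu).$$
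By (5), (6) and $1/\kappa\le\nu$,
$$\tilde\theta^{t+1}-\tilde\theta^t=h\kappa^2\Sigma\big(\beta q+\kappa^{-1}\langle B_k^2G_k\rangle\big)=h\kappa^2\big(-\tilde\theta^t+O(\nu(1+|\tilde\theta^t|))\big).$$
Since $h\kappa^2\le1$, it follows that
$$|\tilde\theta^t|\le2Ke^{-\kappa^2ht/2}+O(\nu).\tag{8}$$
Once $ht\ge s/2$, the right side is $O(Ks+\nu)=O(\nu)$.

Define the orthogonal projection $(Pv)_k=v_k-B_k\langle B_jv_j\rangle/\beta$, and let $w^t=Pv^t$. The projection removes the large term $B_k\Sigma\kappa q$ from (5) exactly. Also, $v_k^t-w_k^t=B_k\theta^t/(\kappa\beta)$.

Use the time $\tau=ht$. Interpolate $w$ linearly, and keep $v$ and $H_k:=\Sigma G_k$ constant between steps. For almost every $\tau$,
$$\dot w_k=B_k(H_k-\bar H),\qquad\bar H=\langle B_k^2H_k\rangle/\beta,\tag{9}$$
$$\langle B_kw_k\rangle=0,\qquad|v_k-w_k|=O(Ks|B_k|).\tag{10}$$
We always have $H_k=O(K)$, so $|w_k(s)-v_k^0|=O(Ks|B_k|)$. For $\tau\ge s$, we have $H_k=O(1)$ and
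$$H_k=\nabla\psi(v_k)-\mathbb E[g\operatorname{sgn}(v_k\cdot z)z]+O(\nu).\tag{11}$$

### B.4 Alignment

**Lemma B.1.** With probability $1-O(1/K)$, we have $\langle|w_k(\tau_1)-\tau_1B_k^+u_k|^2\rangle^{1/2}=O(\zeta^2\tau_1)$.

*Proof.* Expectations in this proof are conditional on a matrix $A$ with $\|\Sigma-I\|_2\le\nu$.

**Part 1: reference neurons.** Let $\bar v_k$ solve $\dot{\bar v}_k=B_k\nabla\psi(\bar v_k)$ with $\bar v_k(0)=v_k^0$, and let it stay at the origin if it gets there. If $B_k<0$, then $|\bar v_k|$ does not increase.

Suppose $B_k>0$, and write $\ell=|\bar v_k|$ and $\phi=\phi(\bar v_k)$. By (4),
$$\dot\ell=\tfrac2\pi B_k(\cos\phi+\phi\sin\phi),\qquad\dot\phi=\tfrac2\pi B_k\,\phi\cos\phi/\ell .$$
Thus $\phi$ increases and $\phi/(\ell\cos\phi)$ is constant. It follows that
$$\ell\ge\ell_0+\tfrac2\pi B_k\tau,\qquad\frac{\sin\phi}\ell\le\frac{\sin\phi_0}{\ell_0},\qquad\angle(\bar v_k,u_k)=O(\cos\phi)=O\Big(\frac{\ell_0}{\phi_0B_k\tau}\Big).\tag{12}$$
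Integrating the second bound of Lemma 4.2 gives
$$|\bar v_k(\tau)-\tau B_ku_k|\le\ell_0+O\big(\min\{B_k\tau,\ \ell_0/\phi_0\}\big).$$
Now $\min(a,b)^2\le a^{3/2}b^{1/2}$ and $\ell_0/\phi_0\le\ell_0^2/|u\cdot v_k^0|$. Hölder's inequality gives $\mathbb E(\ell_0/\phi_0)^{1/2}=O((\gamma\sqrt p)^{1/2})$. Hence $\mathbb E|\bar v_k(\tau_1)-\tau_1B_k^+u_k|^2=O(\zeta^5\tau_1^2)$, and with probability $1-O(\zeta)$,
$$\langle|\bar v_k(\tau_1)-\tau_1B_k^+u_k|^2\rangle^{1/2}\le\zeta^2\tau_1 .\tag{13}$$

**Part 2: the expansion rate.** Call $k$ *regular* if $B_k\le K$, $|v_k^0|\ge\gamma/K$ and $|u\cdot v_k^0|\le K\gamma/\sqrt p$. A neuron is irregular with probability at most $3e^{-K^2/4}+(3/K)^p$. Since $K\ge\ln p$ and $p\ge C$, Cauchy–Schwarz and Markov's inequality give $\langle B_k^21_{\rm irregular}\rangle\le\nu^2$ with probability at least $1-1/K$.

For every regular $k$ and every $v$, Lemma 4.2 and (12) give
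$$B_k(\nabla\psi(v)-\nabla\psi(\bar v_k))\cdot(v-\bar v_k)\le\lambda(\tau)|v-\bar v_k|^2,\tag{14}$$
where
$$\lambda(\tau)=\frac2{\tau+\tau_0}+\min\Big\{\frac{2K^4}{\gamma\sqrt p},\frac\pi{\tau+\tau_0}\Big\}.$$
For $B_k<0$ this holds because the left side is nonpositive. The function $\Lambda(\tau)=\exp\int_0^\tau\lambda$ satisfies
$$\Lambda(\tau)\ge(1+\tau/\tau_0)^2,\qquad\Lambda(\tau_1)=O\big((K^4\zeta^{-10})^{1+\pi}\sqrt p\;\tau_1/\gamma\big).\tag{15}$$

Let $\mu(\tau)=Ks+|\langle B_k\bar v_k(\tau)\rangle|$. The reference flow is odd in its initial point, so the vectors $B_k\bar v_k(\tau)$ are independent and centered. Therefore $\mathbb E\mu(\tau)=O(K(\gamma+\tau)/\sqrt m)=O(K^3(\tau_0+\tau)/\sqrt m)$. By (15) and Markov's inequality, with probability $1-O(1/K)$,
$$\int_0^\infty\mu\,\Lambda^{-2}\,d\tau\le\gamma^2/\sqrt m .\tag{16}$$

**Part 3: comparison.** For $\tau\le\tau_1$, (9) and (10) give $\|v\|+\|w\|=O(\gamma+\tau)=O(\nu)$. So $t_*$ is not reached and $\|g\|_{L^2}=O(\nu)$. On $[s,\tau_1]$, (11) becomes $H_k=\nabla\psi(v_k)+O(\nu)$.

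Let $D=\|w-P\bar v\|$ and $Y_k=B_k(H_k-\nabla\psi(\bar v_k))$. Then $w-P\bar v$ has derivative $PY$, with $\|Y\|=O(1)$. It lies in the range of $P$ and differs from $v-\bar v$ by $O(\mu)$ in norm. Using (14) for regular neurons and Cauchy–Schwarz for the others,
$$\tfrac12\tfrac d{d\tau}D^2=\langle(v_k-\bar v_k)\cdot Y_k\rangle+O(\mu)\le\lambda\|v-\bar v\|^2+O(\nu\|v-\bar v\|+\mu).$$
Since $D+\mu=O(\gamma+\tau)$ and $(\gamma+\tau)\lambda(\tau)=O(K^2)$, we get
$$\tfrac d{d\tau}D^2\le2\lambda D^2+O(\nu D+K^2\mu).$$
Let $D_*=\max_{[s,\tau_1]}D/\Lambda$. We have $D(s)=O(Ks)$ and $\int_0^\infty\Lambda^{-1}\le\tau_0$. Integrating and using (16),
$$D_*^2=O\big(K^2s^2+\nu\tau_0D_*+K^2\gamma^2/\sqrt m\big),\qquad\text{so}\qquad D_*=O(\gamma\nu).$$
By (15), $D(\tau_1)\le\zeta^2\tau_1$ when $C_2$ is large in terms of $C_1$. By (6), $P$ moves the family $(B_k^+u_k)_k$ by only $O(\nu)$. Together with (13), this proves the lemma. ∎

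### B.5 Growth and Conclusion of the Proof of Theorem 3.3

Let $a$ solve $\dot a=1-\beta_+a$ with $a(\tau_1)=\tau_1$. Recall that $\tau_2=2\ln K+O(1)$ and $\beta_+=\frac12+O(\nu)$. On $[\tau_1,\tau_2]$ we therefore have $\dot a=\Omega(1/K)$ and $a=\Omega(\tau/K)$. At the endpoint, $\dot a(\tau_2)=O(1/K)$.

Put $e_k=w_k-aB_k^+u_k$. Call $k$ *good* if $|e_k(\tau_1)|\le\zeta\tau_1|B_k|$, and *bad* otherwise. Lemma B.1 and $\dot e_k=O(|B_k|)$ give
$$\langle B_k^21_{\rm bad}\rangle=O(\zeta^2),\qquad\langle|B_k||e_k(\tau)|1_{\rm bad}\rangle=O(\zeta\tau).\tag{17}$$
Define the continuous function
$$\delta(\tau)=\zeta\tau+\max_{\tau_1\le\tau'\le\tau}\ \max_{k\text{ good}}\frac{|e_k(\tau')|}{|B_k|}.$$
We prove $\delta(\tau)\le\zeta^{3/4}\tau$ on $[\tau_1,\tau_2]$ by continuity. It holds strictly at $\tau_1$. We assume it up to time $\tau$ and then improve it.

**The forces.** By (10), (17) and $Ks\le\zeta\tau_1$, we have $\langle|B_k||v_k-aB_k^+u_k|\rangle=O(\delta)$. Hence
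$$\big\|g-\beta_+a|u\cdot z|\big\|_{L^2}=O(\delta),\qquad\langle|B_k||v_k|\rangle\le3/2 .\tag{18}$$
So (11) reads $H_k=\dot a\,\nabla\psi(v_k)+O(\delta+\zeta)$ for every $k$.

For a good $k$ with $B_k>0$, we have $\angle(v_k,u_k)=O(\delta/a)=O(K\zeta^{3/4})$. Lemma 4.2 gives
$$H_k=\dot a\,u_k+O(\delta+\zeta).\tag{19}$$
By (6) and (17), it follows that
$$\langle(B_k^+)^2H_k\rangle=O(\delta+\zeta),\qquad|\bar H|\le\dot a\,\beta_-/\beta+O(\delta+\zeta).\tag{20}$$
For large $C_1$, the error $\delta+\zeta$ is negligible compared with $\dot a$, and $\beta_-/\beta$ is close to $1/2$. Thus $|H_k-\bar H-\dot a\,\nabla\psi(v_k)|\le0.6\,\dot a$ for all $k$.

**Negative neurons.** By (4), $w_k\cdot\nabla\psi(v_k)\ge\frac2\pi|w_k|-2|v_k-w_k|$. For $B_k<0$, (9) therefore gives
$$\tfrac12\tfrac d{d\tau}|w_k|^2\le-|B_k|\,\dot a\,\Big(\big(\tfrac2\pi-0.6\big)|w_k|-2|v_k-w_k|\Big).$$
Since $2/\pi>0.6$, we obtain $|w_k(\tau)|\le\max\{|w_k(\tau_1)|,O(Ks|B_k|)\}$. In particular, good negative neurons satisfy $|e_k|=O(\zeta\tau_1|B_k|)$. The constraint in (10), together with (17), now gives
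$$\langle B_k^+w_k\rangle=\langle B_k^-w_k\rangle=O(\zeta\tau).$$

**Positive neurons.** By (9), $\frac d{d\tau}\langle B_k^+w_k\rangle=\langle(B_k^+)^2H_k\rangle-\beta_+\bar H$. Integrating and using (20),
$$\int_{\tau_1}^\tau\bar H=O\Big(\zeta\tau+\int_{\tau_1}^\tau\delta\Big).$$
For a good positive neuron, $\dot e_k/B_k=H_k-\dot a\,u_k-\bar H$. Combining this with (19) and the bound for negative neurons yields
$$\delta(\tau)=O\Big(\zeta\tau+\int_{\tau_1}^\tau\delta\Big).$$
Grönwall's inequality gives $\delta(\tau)\le O(\zeta\tau)e^{O(\tau_2)}\le K^{O(1)}\zeta\tau$. For large $C_1$ this is at most $\frac12\zeta^{3/4}\tau$, which closes the continuity argument.

**Conclusion.** By (5), one step changes $\langle|B_k||v_k|\rangle$ by $O(Ks)$. So (18) forces $t_*>T$, and all the estimates hold up to step $T$. By (8) and (18),
$$\sqrt{R(W^{(T)})}\le|\tilde\theta^T|+\dot a(\tau_2)+O(\delta(\tau_2))=O(1/K).$$
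The total failure probability is $O(1/K)$. Since $K=\epsilon^{-1}\ln p$ and $p\ge C$, both the error and the failure probability are at most $\epsilon$. ∎
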